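# ESTIMATION OF INTEGRAL FUNCTIONALS OF A DENSITY AND ITS DERIVATIVES UNDER $\mathbb L^p$ SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Consider $T(f)=\int\varphi(Jf(x),x)\,dx$, where $\varphi$ is $C^\infty$ and $Jf$ lists the derivatives of order at most $k$ of a density $f$ on the $d$-dimensional torus. We assume that $Jf$ is bounded and that $f$ has smoothness $s>k$ in $\mathbb L^p$, $1\le p\le\infty$. Put $q=\min(p,2)$ and suppose that the second variation of $T$ is nondegenerate in the derivatives of order $k$. We prove that the rate $n^{-1/2}$ is attainable if and only if $s\ge 2k+d/(2q)$, with strict inequality when $p=1$ and $k\ge1$. We also find the exact order of the minimax risk whenever $s>k+d/(2q)$. For smaller $s$, variations of all orders compete, and we attain an explicit exponent which depends on $\varphi$. It is optimal when the relevant variations are nondegenerate. For $d=1$ or $k\le1$, this settles the exponent for every analytic integrand which is not affine in the highest derivatives. In particular we obtain the exact rate for the Fisher information of a density bounded away from zero, for all $d$, $p$ and $s>1$.

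*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Integral functionals, density derivatives, Besov classes, minimax rates, Fisher information.

## 1. Introduction.

Suppose that we observe $n$ i.i.d. variables with density $f$ and want to estimate the integral of a smooth function of $f$ and its derivatives up to order $k$. For a Hölder class of order $s$ in one dimension, Birgé and Massart (1995), extending Bickel and Ritov (1988), built a $\sqrt n$-consistent estimator when $s\ge2k+\frac14$. Below this index they proved, for $d=1$ or $k=0$, the lower bound

$$n^{-4(s-k)/(4s+d)}.\tag{1.1}$$

Laurent (1996, 1997) obtained efficiency above the critical index and attained (1.1) for $d=1$, $k\ge1$. For $k=0$, attaining (1.1) requires a cubic correction, due to Kerkyacharian and Picard (1996). See also Robins, Li, Tchetgen and van der Vaart (2008) and, for adaptation, Mukherjee, Tchetgen Tchetgen and Robins (2015). These treatments of general integrands expand $T$ to second or third order around a preliminary estimator, which must converge quickly in a norm stronger than that of $\mathbb L^2$.

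Smoothness in $\mathbb L^p$ with small $p$ does not provide such an estimator, and the results that we know of in this setting concern particular functionals. Lepski and Spokoiny (1999) and Cai and Low (2005) treat $\mathbb L^2$ testing and $\int f^2$ in Gaussian models. Goldenshluger and Lepski (2020a, b) treat norms of a density on $\mathbb R^d$. Han, Jiao, Weissman and Wu (2020) treat the entropy of densities which may vanish.

Our aim is to treat general nonlinear integrands involving derivatives, for all $k$, $d$, $p$ and $s>k$. With $q=\min(p,2)$, and for a nondegenerate second variation, the critical index becomes

$$s_c=2k+\frac d{2q}.$$

A second threshold appears at $k+d/(2q)$. Above it, all such functionals have the same rate. Below it, the rate may depend on the integrand and can be slower than (1.1), even for $p=2$ and $d=1$.

Let us explain why, beginning with lower bounds. Divide the torus into cubes of side $h$ and perturb a proportion $\varepsilon$ of them by bumps of height $h^k$. The derivatives of order $k$ remain bounded, and smoothness in $\mathbb L^p$ allows $\varepsilon=h^{p(s-k)}$. Give the amplitudes one of two distributions which share their first $m-1$ moments. The two mixtures cannot be told apart when $h^{-d}\varepsilon^2(nh^{d+2k})^m$ is small. Yet the values of $T$ differ by about $\varepsilon h^{r}$, where $mk-r$ is the largest number of differentiations in a term of the $m$th variation. Increasing $m$ hides larger bumps but may increase $r$, and the rate is set by the worst $m$. Moment matching was used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Goldenshluger and Lepski (2020a).

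For upper bounds we expand $\varphi$ in exponentials. The exponential of a wavelet projection of $Jf$ has an exactly unbiased estimator, which remains stable until the pointwise noise is of order one. A Gaussian version of this device, going back to Kolmogorov, is used by Zhou and Li (2019). Above the second threshold, we select the projection by thresholding, in the manner of Donoho, Johnstone, Kerkyacharian and Picard (1996) and Delyon and Juditsky (1996). Below it, we split the contribution of the finer scales into multilinear blocks and estimate only those whose possible size exceeds the noise. This extends the truncations of Kerkyacharian and Picard (1996) and Robins et al. (2008).

Our estimators use the values of $s$ and $p$, and we ask more smoothness of $\varphi$ than Birgé and Massart did. When no finite $m$ is the worst, we identify the minimax exponent but not the exact order of the risk.

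We now fix the notation. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Jf=(\partial^\alpha f)_{|\alpha|\le k}$ and $N=\lfloor s\rfloor+1$. Put
$$|f|_{s,p}=\sup_{z\neq0}|z|^{-s}\|\Delta_z^Nf\|_p,$$
where $\Delta_z^N$ is the $N$th difference with step $z$. Given $L>0$ and a product $B$ of nondegenerate compact intervals, let $\mathcal F$ be the set of densities with $|f|_{s,p}\le L$ and $Jf(x)\in B$ almost everywhere. A density $f_0$ is *interior* if it is positive and $C^\infty$, $|f_0|_{s,p}<L$, and $Jf_0$ takes its values in the interior of $B$.

The function $\varphi(y,x)$ is $C^\infty$ near $B\times\mathbb T^d$, and $\varphi_{\alpha_1\dots\alpha_m}$ is its derivative with respect to $y_{\alpha_1},\dots,y_{\alpha_m}$. The minimax risk is
$$R_n=\inf_{\hat T_n}\sup_{f\in\mathcal F}\big(\mathbb E_f|\hat T_n-T(f)|^2\big)^{1/2}.$$

Write $[\alpha]=k-|\alpha|$. Set $r_1=r_2=0$ and, for $m\ge3$,
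$$r_m=\min\big\{[\alpha_1]+\dots+[\alpha_m]:\ \varphi_{\alpha_1\dots\alpha_m}\not\equiv0\text{ on }B\times\mathbb T^d\big\},$$
with $\min\emptyset=\infty$. This sequence is nondecreasing. Further, put
$$\sigma=s-k,\qquad \sigma_0=(\sigma-d/p)_+,\qquad D=d+2k,$$
$$\beta_m=\sigma\min(m,p),\qquad\beta=\beta_2=q\sigma,\qquad\beta_*=D(1-q/2).$$
The exponents that we need are
$$\theta_m=\frac{m(\beta_m+r_m)}{mD-d+2\beta_m},\qquad\theta=\inf_{m\ge2}\theta_m,\tag{1.2}$$
$$\gamma=\frac{4\sigma+d-2d/q}{4s+2d-2d/q},\qquad\gamma'=\frac{\min(\beta,d)+2\sigma_0}{D+2\sigma_0}.$$
For $q=2$, $\gamma$ is the exponent in (1.1). For $k=0$ and $d=1$, it is the exponent of Cai and Low (2005). The rate $\rho_n$ is defined in four zones:

| Zone | Condition | $\rho_n$ |
|---|---|---|
| (a) | $\beta\le d/2$ | $n^{-\theta}$ |
| (b) | $\beta>\max(d/2,\beta_*)$ | $n^{-\min(\gamma,1/2)}$ |
| (c) | $d/2<\beta<\beta_*$ | $(\log n/n)^{\gamma'}$ |
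| (d) | $d/2<\beta=\beta_*$ | $(\log n/n)^{1-p/2}\log n$ |

Zones (c) and (d) require $p<2$ and $k\ge1$. Also, $\gamma\ge\frac12$ exactly when $s\ge s_c$. The function $z\mapsto mz/(mD-d+2z)$ is increasing and equals $d/(2D)$ at $z=d/2$. Therefore
$$\theta_2\le\frac d{2D}\le\frac12\ \text{ in zone (a)},\qquad\theta_m>\frac d{2D}\ \text{ if }\beta_m>\frac d2.\tag{1.3}$$

Section 2 contains the lower bounds, and Section 3 the estimators and the consequences. Constants $c$, $C$ never depend on $n$ or on $f\in\mathcal F$.

## 2. Lower bounds from variations of arbitrary order.

We first prove a general bound for mixtures of local perturbations. It rests on the following nondegeneracy condition, in which $m\ge2$.

ASSUMPTION $\mathbb A(m)$. The number $r_m$ is finite, and there exist an interior density $f_0$, a point $x_0$ and a function $g\in C_c^\infty(\mathbb R^d)$ such that
$$H(g)=\sum_{[\alpha_1]+\dots+[\alpha_m]=r_m}\varphi_{\alpha_1\dots\alpha_m}(Jf_0(x_0),x_0)\int\partial^{\alpha_1}g\cdots\partial^{\alpha_m}g\ \ne0.$$

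For $d=1$, $\mathbb A(2)$ says that $\partial^2\varphi/\partial y_k^2$ is nonzero at $(Jf_0(x_0),x_0)$. This is the condition used by Birgé and Massart.

THEOREM 1. *Under $\mathbb A(m)$, there are a dyadic cube $V$ and positive constants $c_0,c_1,C_1$ such that the following holds for large $n$. Take finitely many disjoint dyadic subcubes of $V$, of which $M_j$ have side $2^{-j}$. For each level $j$ that occurs, take $0<\varepsilon_j\le\frac12$ and $0<a_j\le c_0$, and put*
$$v_j=2^{-jd}M_j\varepsilon_j,\qquad\Delta=\sum_jv_ja_j^m2^{-jr_m}.$$
*Assume that:*

(i) $a_jv_j^{1/p}\le c_02^{-j\sigma}$ *for each $j$;*

(ii) $\sum_j(M_j\varepsilon_j)^{-1}\le c_0$;

(iii) $\sum_jM_j\varepsilon_j^2\sum_{l\ge m}(C_1na_j^22^{-jD})^l/l!\le c_0$;

(iv) $\sum_j2^{-jd}v_j(4^{-jk}a_j^2+a_j^4)\le c_0\Delta^2$.

*Then $R_n\ge c_1\Delta$.*

PROOF. We may suppose that $g$ is supported in $(0,1)^d$ and that $\int g=0$. Indeed, contract its support by a factor $\eta$ and cancel its integral by a multiple of a fixed bump with disjoint support. Then $H(g)$ becomes $\eta^{d-(mk-r_m)}H(g)+O(\eta^{md})$, which is nonzero for small $\eta$.

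For a cube $Q=x_Q+h[0,1)^d$, $h=2^{-j}$, let $g_Q(x)=h^kg((x-x_Q)/h)$. Put $f_t=f_0+\sum_Qt_Qg_Q$ with $0\le t_Q\le a_j$. For small $c_0$, this is a density and $Jf_t\in B$.

Let $\mu_1$ and $\mu_0$ be the positive and negative parts of
$$2^{1-m}\sum_{l=0}^m(-1)^{m-l}\binom ml\delta_{l/m}.$$
They are probabilities with the same moments of order less than $m$. Under prior $i\in\{0,1\}$, the variables $t_Q/a_j$ are independent with law $(1-\varepsilon_j)\delta_0+\varepsilon_j\mu_i$.

By (ii) and Chebyshev's inequality, with probability at least $1-c_0$ no level $j$ has more than $2M_j\varepsilon_j$ nonzero amplitudes. On this event, (i) gives
$$\|\Delta_z^N(f_t-f_0)\|_p\le Cc_0\sum_j2^{-js}\min(1,2^j|z|)^N\le Cc_0|z|^s.$$
Hence $f_t\in\mathcal F$ on this event if $c_0$ is small.

We next separate the values of $T$. The supports being disjoint, we can write $T(f_t)-T(f_0)=\sum_Q|Q|\Psi_Q(t_Q)$, where $\Psi_Q(u)=|Q|^{-1}[T(f_0+ug_Q)-T(f_0)]$. By the definition of $r_m$ and a change of variables,
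$$\Psi_Q^{(m)}(u)=h^{r_m}\big(H(g)+o(1)\big)$$
uniformly, as $c_0\to0$ and $V$ shrinks to $x_0$. The mean value theorem for $m$th differences shows that the two prior means of $T$ differ by at least $c\Delta$, where $c$ does not depend on $c_0$.

Since $f_0$ is smooth, integration by parts gives $|\Psi_Q'(0)|\le Ch^k$. Thus $|\Psi_Q(u)|\le C(h^ku+u^2)$, and by (iv) both prior variances of $T$ are at most $Cc_0\Delta^2$. For small $c_0$, each prior therefore gives probability at least $0.9$ to the event that $f_t\in\mathcal F$ and $T(f_t)$ is within $c\Delta/4$ of its mean.

Suppose now that we observe a Poisson process of intensity $2nf_t$. Its restrictions to the cubes are independent. On $Q$, let $\ell_u$ be the likelihood ratio of $t_Q=u$ to $t_Q=0$. Then
$$\mathbb E_{f_0}[\ell_u\ell_{u'}]=\exp(uu'I_Q),\qquad I_Q=2n\int g_Q^2/f_0\le C_1nh^D.$$
Both mixed likelihood ratios are at least $1-\varepsilon_j\ge\frac12$. The $\chi^2$ divergence between the two mixtures on $Q$ is consequently at most
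$$2\varepsilon_j^2\sum_{l\ge0}\frac{(a_j^2I_Q)^l}{l!}\Big(\int u^l\,d(\mu_1-\mu_0)(u)\Big)^2\le8\varepsilon_j^2\sum_{l\ge m}\frac{(a_j^2I_Q)^l}{l!}.$$
By (iii), the divergence between the full mixtures is at most $e^{8c_0}-1$. Their total variation distance is thus below $0.1$ for small $c_0$.

With probability tending to one, the process has at least $n$ points. Apply any estimator to $n$ of them, chosen at random, and compare the result with the midpoint of the two prior means. The two error probabilities of this test sum to at least $0.9$. Hence, for some $f\in\mathcal F$, the estimator errs by at least $c\Delta/4$ with probability at least $0.35-o(1)$. □

THEOREM 2. *Assume $\mathbb A(2)$. In zones* (b), (c) *and* (d), *$R_n\ge c\rho_n$ for large $n$. In zone* (a), *for every $m$ such that $\mathbb A(m)$ holds, there is $c_m>0$ with $R_n\ge c_mn^{-\theta_m}$ for large $n$.*

PROOF. Except in zone (d), we use all the dyadic subcubes of $V$ of one side $h$, so that $M\asymp h^{-d}$ and $v\asymp\varepsilon$. The constant $c$ in the amplitudes is taken small.

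*Zone* (a). We may assume that $\theta_m\le\theta_2$, since otherwise the case $m=2$ gives more. Then $\beta_m\le d/2$ by (1.3). Take
$$h\asymp n^{-m/(mD-d+2\beta_m)},\qquad(\varepsilon,a)=\begin{cases}(\frac12,\ ch^\sigma),&m\le p,\\ (h^{p\sigma},\ c),&m>p.\end{cases}$$
Conditions (i) and (ii) hold, and $\varepsilon a^m\asymp c^mh^{\beta_m}$. Since $nh^D\le C$, the sum in (iii) is at most $Cc^{2m}h^{2\beta_m-d}(nh^D)^m\le Cc^{2m}$. Finally, $\Delta\asymp n^{-\theta_m}$, while the sum in (iv) is $o(h^d)$ and $h^d\le Cn^{-d/D}\le Cn^{-2\theta_m}$.

In the other zones we take $m=2$. The sum in (iv) is then at most
$$\Delta\max_j2^{-jD}+\Delta^2\sum_j(M_j\varepsilon_j)^{-1}.$$
So (iv) follows from (ii), with $c_0/2$ in place of $c_0$, once $\max_j2^{-jD}=o(\Delta)$.

*Zone* (b). Suppose that $s\le s_c$, and take $h\asymp n^{-1/(2s+d-d/q)}$. If $p\ge2$, put $\varepsilon=\frac12$ and $a=ch^\sigma$, so that $na^2h^D\asymp c^2h^{d/2}$. If $p<2$, put $\varepsilon=h^{d/2}$ and $a=ch^{\sigma-d/(2p)}$, so that $na^2h^D\asymp c^2$. In both cases (i)–(iii) hold and
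$$\Delta\asymp h^{2\sigma+d/2-d/q}\asymp n^{-\gamma}.$$
The exponent of $h$ is at most $2k+d/2<D$, which gives (iv).

For $s>s_c$, fix one small cube $Q$. The map $u\mapsto T(f_0+ug_Q)$ has a nonzero second derivative, hence a nonzero first derivative at some small $u$. The two-point bound for $u$ and $u+n^{-1/2}$ gives $R_n\ge cn^{-1/2}$.

*Zone* (c). Choose $h$ with $nh^{D+2\sigma_0}\asymp\log n$. Put $\varepsilon=C_2h^{\min(\beta,d)}$ with $C_2$ large enough for (ii), and then $a=ch^{\sigma_0}$. Condition (i) holds because $\sigma_0+\min(\beta,d)/p=\sigma$. The sum in (iii) is at most $Ch^{2\min(\beta,d)-d}n^{Cc^2}$, which tends to zero. We have
$$\Delta\asymp h^{\min(\beta,d)+2\sigma_0}\asymp\rho_n.$$
Since $\beta<D/2$ and $k\ge1$, we also have $\sigma_0<k$, so $h^D=o(\Delta)$.

*Zone* (d). As $\beta_*>d/2$, the interval
$$\Big(\frac p{d+4k},\ \min\Big(\frac1D,\frac p{4k}\Big)\Big)$$
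is nonempty. Use all $j$ for which $j/\log_2n$ lies in a fixed compact subinterval of positive length. Give each of these levels its own part of $V$, so that $M_j\asymp2^{jd}/\log n$. Define $a_j$ and $\varepsilon_j$ by
$$a_j=c\,(2^{jD}\log n/n)^{1/2},\qquad v_j=2^{-jD}(n/\log n)^{p/2}.$$
Then $a_jv_j^{1/p}=c2^{-j\sigma}$. For some $\eta>0$, the quantities $a_j$, $(2^{jd}v_j)^{-1}$ and $2^{jd}v_j^2$ are all $O(n^{-\eta})$. This gives $\varepsilon_j\le\frac12$ and (ii), and bounds the sum in (iii) by $Cn^{C_1c^2-\eta}\log^2n$. Each level contributes $c^2(\log n/n)^{1-p/2}$ to $\Delta$. Hence $\Delta\asymp\rho_n$, and $2^{-jD}\le n^{-1/2}=o(\Delta)$. □

## 3. Estimation at the rate $\rho_n$.

The upper bound needs no nondegeneracy assumption.

THEOREM 3. *Let $k\ge0$, $d\ge1$, $1\le p\le\infty$ and $s>k$, and let $\varphi$ be $C^\infty$ near $B\times\mathbb T^d$. There is an estimator $\hat T_n$ such that, for large $n$,*
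$$\sup_{f\in\mathcal F}\mathbb E_f|\hat T_n-T(f)|^2\le C\rho_n^2.$$
*If $s>s_c$, the distribution $\dot T_f=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha[\varphi_\alpha(Jf,\cdot)]$ belongs to $\mathbb L^2$, and*
$$\sup_{f\in\mathcal F}\mathbb E_f\Big|\hat T_n-T(f)-\frac1n\sum_{i=1}^n\Big(\dot T_f(X_i)-\int\dot T_ff\Big)\Big|^2=o(n^{-1}).\tag{3.1}$$

REMARK 1. Formula (3.1) is the usual efficient expansion.

REMARK 2. If $p\ge4$, then $\beta_3=3\sigma$ and $\beta_m\ge4\sigma$ for $m\ge4$. Substitution in (1.2) gives $\theta=\theta_2=4\sigma/(4s+d)$. So, for $s\le s_c$, the rate (1.1) is attained for every smooth integrand under smoothness in $\mathbb L^4$.

As $\mathcal F$ decreases with $p$, we may assume in the proof that $p\le4$ in zone (a) and that $p\le2$ in the other zones.

We use a periodized tensor product Daubechies basis $(\psi_\lambda)$ of class $C^{N+k}$, with at least $N$ vanishing moments. The level of $\lambda$ is $|\lambda|\ge0$, and the constant function is counted in level $0$. For a function $g$, a vector field $G$ and a sequence $a$, put
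$$b_\lambda(g)=2^{|\lambda|(k+d/2)}\int g\psi_\lambda,\qquad c_\lambda(G)=2^{|\lambda|(d/2-k)}\int G\cdot J\psi_\lambda,$$
$$\|a\|_{j,t}=\Big(2^{-jd}\sum_{|\lambda|=j}|a_\lambda|^t\Big)^{1/t}.$$
Thus $\int G\cdot Jg=\sum_\lambda2^{-|\lambda|d}b_\lambda(g)c_\lambda(G)$.

We recall some standard facts [see Meyer (1992)]. If $g$ lies in the span of level $j$ and $1/t+1/t'=1$, then
$$\|\partial^\alpha g\|_t\le C2^{j(|\alpha|-k)}\|b(g)\|_{j,t},\qquad|\alpha|\le N+k,\tag{3.2}$$
$$\Big|\int G\,\partial^\alpha g\Big|\le C2^{-j(N+[\alpha])}\|G\|_{W^{N,t'}}\|b(g)\|_{j,t},\qquad|\alpha|\le k.\tag{3.3}$$
For arbitrary $g$,
$$\|Jg\|_2^2\le C\sum_j\|b(g)\|_{j,2}^2.\tag{3.4}$$
For $f\in\mathcal F$, the sequence $b=b(f)$ satisfies $\|b\|_{j,p}\le C2^{-j\sigma}$ and $\|b\|_{j,\infty}\le C$. By interpolation,
$$\|b\|_{j,t}\le C2^{-j\sigma\min(1,p/t)},\qquad1\le t\le\infty.\tag{3.5}$$

For a set $S$ of indices, put $u_S=\sum_{\lambda\in S}f_\lambda J\psi_\lambda$, where $f_\lambda=\int f\psi_\lambda$. Write $u_j$ when $S=\{|\lambda|<j\}$, and $u=Jf$. The kernel of the projection onto the levels below $j$ vanishes at distances larger than $C2^{-j}$, and $\|u_j\|_\infty\le C$.

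The next two lemmas are proved in the Appendix. The first is a form of the classical composition estimate in Besov spaces [see Runst and Sickel (1996)].

LEMMA 1. *Let $\Gamma(y,x)$ and its derivatives up to order $N$ be bounded by $W$, and put $G=\Gamma(u_S,\cdot)$. Uniformly in $S$, for $1\le t\le\infty$,*
$$\|c(G)\|_{j,t}\le CW2^{-j\sigma\min(1,p/t)}.$$
*If $S\subset\{|\lambda|<j\}$, then also*
$$\|G\|_{W^{N,t}}\le CW2^{j(N-\sigma\min(1,p/t))},\qquad\|G\|_{W^{l,\infty}}\le CW2^{jl}\quad(l\le N).$$

Fix $y^0\in B$. We call *atom* a function
$$e(y,x)=(y-y^0)^\mu\exp(i\omega\cdot y+i\zeta\cdot x),$$
with $\omega$ real and $\zeta\in2\pi\mathbb Z^d$. Its *frequency* is $w=1+|\omega|+|\zeta|$.

LEMMA 2. *On $B\times\mathbb T^d$, $\varphi$ is a series of atoms $\sum a_ee$, with $\sum|a_e|w^A<\infty$ for every $A$. One can arrange either of the following.*

(i) *All atoms have $\mu=0$.*

(ii) *For a given integer $M$, all atoms have $\max_\alpha\mu_\alpha<M$, and $\sum_i[\alpha_i]\ge r_m$ whenever $m\le M$ and $e_{\alpha_1\dots\alpha_m}\not\equiv0$.*

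PROOF OF THEOREM 3.

*Step 1. Reductions.* We may work with a fixed number $K$ of independent Poisson processes $\Pi_0,\Pi_1,\dots$ of intensity $nf/(2K)$. To obtain them, draw independent Poisson sample sizes and allocate consecutive observations. If the total exceeds $n$, which has probability at most $e^{-cn}$, return $0$. At the end we take the real part, and average over the sample sizes and the permutations of the data. Neither operation increases the risk. Until Step 5, $n$ stands for $n/(2K)$.

We write $\lesssim$ for an inequality up to a factor $Cw^A$, where $C$ and $A$ do not depend on the atom. By Lemma 2 and Minkowski's inequality, it suffices to estimate each $T_e(f)=\int e(u,\cdot)$ with root mean square error $\lesssim\rho_n$. Put
$$\bar n=n/w^2,\qquad\tau_j^2=2^{jD}/\bar n.$$
If $\bar n<2$, the estimator $0$ will do. Otherwise it is enough to obtain an error $\lesssim\rho_{\bar n}$, because $\rho_{\bar n}\le w\rho_n$.

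*Step 2. Unbiased estimation of an exponential.* Let $S\subset\{|\lambda|<\ell\}$, where $\tau_\ell\le C$. Define
$$K_S(x,z)=\sum_{\lambda\in S}J\psi_\lambda(x)\psi_\lambda(z),\qquad Z_S(x)=\prod_{X\in\Pi_0}\Big(1+\frac in\,\omega\cdot K_S(x,X)\Big).$$
Let $\hat u_S$ be obtained from $u_S$ on replacing $f_\lambda$ by $\hat f_\lambda=n^{-1}\sum_{X\in\Pi_0}\psi_\lambda(X)$.

CLAIM 1. *We have $Z_S=\exp(i\omega\cdot u_S)\,[1+i\omega\cdot(\hat u_S-u_S)+Y_S]$, where $Y_S$ is centered. Moreover, $\mathbb E|Z_S(x)|^2\le C$, and for every deterministic function $a$ with $|a|\le1$,*
$$\mathbb E\Big|\int aY_S\Big|^2\le C\sum_{\lambda\in S}4^{-|\lambda|d}\tau_{|\lambda|}^4.$$

PROOF. For bounded $g$, $\mathbb E\prod_{X\in\Pi_0}(1+g(X)/n)=\exp\int gf$. Hence $U=Z_S\exp(-i\omega\cdot u_S)$ has mean one, and $\mathbb E\,U(x)\overline{U(x')}=\exp R(x,x')$, where
$$R(x,x')=\frac1n\int\big(\omega\cdot K_S(x,z)\big)\big(\omega\cdot K_S(x',z)\big)f(z)\,dz.$$
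Replace $\omega$ by $t\omega$ in one factor and differentiate at $t=0$. This shows that the covariance of $U$ with $i\omega\cdot(\hat u_S-u_S)$ is $R$, which is also the covariance function of the latter. So $Y_S$ has covariance function $\exp R-1-R$.

Now $R(x,x)\le C|\omega|^22^{\ell D}/n\le C$. It follows that $|R|\le C$ and $|\exp R-1-R|\le CR^2$. Put $F_{\lambda\lambda'}=\int\psi_\lambda\psi_{\lambda'}f$. By Bessel's inequality, $\sum_{\lambda'}F_{\lambda\lambda'}^2\le C$. Applying (3.4) in each variable, we get
$$\iint R^2\le\frac{C|\omega|^4}{n^2}\sum_{\lambda,\lambda'\in S}4^{k|\lambda|+k|\lambda'|}F_{\lambda\lambda'}^2\le\frac C{\bar n^2}\sum_{\lambda\in S}16^{k|\lambda|},$$
which is the stated bound. □

*Step 3. Zones* (b), (c) *and* (d). Here $p\le2$ and $\beta=p\sigma>d/2$. We use Lemma 2(i). Let $j_0$ be the largest integer with $2^{j_0(2s+d-d/p)}\le\bar n$, so that $\tau_{j_0}\asymp2^{-j_0(\sigma-d/(2p))}$. For $j\ge j_0$ put
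$$\eta_j=\tau_j\sqrt{j-j_0+1},\qquad\delta_j=2^{-j\beta}\eta_j^{2-p}.$$
Let $\ell$ be the first $j\ge j_0$ with $\eta_j\ge2^{-j\sigma_0}$. Since $\sigma-d/(2p)>\sigma_0$, we have $\eta_\ell\asymp2^{-\ell\sigma_0}$ and $\ell-j_0+1\asymp\log\bar n$. In particular $\tau_\ell\le C$, and
$$\delta_{j_0}\asymp2^{-j_0d/2}\tau_{j_0}^2\asymp\bar n^{-\gamma},\qquad\delta_\ell\asymp(\log\bar n/\bar n)^{\gamma'}.$$
We can also write $\delta_j=2^{-j(\beta-\beta_*)}[(j-j_0+1)/\bar n]^{1-p/2}$. The sum of the $\delta_j$ is therefore of the order of its first term in zone (b), of its last term in zone (c), and of $\log\bar n$ times its last term in zone (d). In all three,
$$\sum_{j=j_0}^\ell\delta_j\le C\rho_{\bar n}.\tag{3.6}$$

Let $\tilde b_\lambda$ be the empirical version of $b_\lambda$ computed from $\Pi_1$. Define
$$S=\{|\lambda|<j_0\}\cup\{\lambda:\ j_0\le|\lambda|<\ell,\ |\tilde b_\lambda|>C_0\eta_{|\lambda|}\},\qquad\hat T_e=\int\exp(i\zeta\cdot x)Z_S(x)\,dx.$$
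At a level $j_0\le j<\ell$, both the variance and the jumps of $\tilde b_\lambda$ are at most $C\tau_j^2$, and $\eta_j\le1$. By Bernstein's inequality we can fix $C_0$ so that
$$\mathbb P\big(|\tilde b_\lambda-b_\lambda|>C_0\eta_j/2\big)\le C2^{-(2D+1)(j-j_0)}.\tag{3.7}$$

Let us bound the bias given $S$. Put $G=\nabla_ye(u,\cdot)$ and $c=c(G)$. Taylor's formula and (3.4) give
$$\Big|T_e(f)-\int e(u_S,\cdot)\Big|\lesssim\sum_{\lambda\notin S}2^{-|\lambda|d}|b_\lambda|\,(|b_\lambda|+|c_\lambda|).\tag{3.8}$$
By (3.5) and Lemma 1, both $b$ and $c$ have $\|\cdot\|_{j,p}\lesssim2^{-j\sigma}$ and $\|\cdot\|_{j,\infty}\lesssim1$, hence also $\|\cdot\|_{j,\infty}\lesssim2^{-j\sigma_0}$. The levels $j\ge\ell$ thus contribute $\lesssim\sum_{j\ge\ell}2^{-j\beta-j\sigma_0(2-p)}\lesssim\delta_\ell$.

For $j_0\le j<\ell$, Chebyshev's inequality, used when $|b_\lambda|>2C_0\eta_j$, yields
$$|b_\lambda|\,\mathbb P(\lambda\notin S)^{1/2}\le C\min(|b_\lambda|,\eta_j)\le C|b_\lambda|^{p-1}\eta_j^{2-p}.$$
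By Minkowski's inequality, level $j$ contributes $\lesssim\eta_j^{2-p}\big\||b|+|c|\big\|_{j,p}^p\lesssim\delta_j$ to the root mean square of (3.8).

We turn to the variance. Put $G_S=\nabla_ye(u_S,\cdot)$ and $c^S=c(G_S)$. The linear term of Claim 1 contributes to $\hat T_e$ the quantity
$$\sum_{\lambda\in S}(\hat f_\lambda-f_\lambda)\int G_S\cdot J\psi_\lambda.\tag{3.9}$$
Since $f$ is bounded and the basis is orthonormal, we obtain
$$\operatorname{Var}(\hat T_e\mid S)\le C\sum_{\lambda\in S}4^{-|\lambda|d}\big(\tau_{|\lambda|}^2|c_\lambda^S|^2+\tau_{|\lambda|}^4\big).\tag{3.10}$$

Consider a level $j_0\le j<\ell$, and let $S_j$ be the part of $S$ at that level. Separating the indices with $|c_\lambda^S|>\tau_j$, we bound its contribution to (3.10) by a constant times
$$4^{-jd}\tau_j^4|S_j|+\Big(2^{-jd}\tau_j\sum_{|\lambda|=j}|c_\lambda^S|\,\mathbf 1\{|c_\lambda^S|>\tau_j\}\Big)^2.$$
The second term is at most $(\tau_j^{2-p}\|c^S\|_{j,p}^p)^2\lesssim\delta_j^2$, by Lemma 1. For the first, let $n_j$ be the number of indices of level $j$ with $|b_\lambda|>C_0\eta_j/2$. Then $n_j\le C2^{j(d-\beta)}\eta_j^{-p}$, and $n_j\le n_j^2$ because $n_j$ is an integer. Together with (3.7), this gives
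$$4^{-jd}\tau_j^4\,\mathbb E|S_j|\le(2^{-jd}\eta_j^2n_j)^2+C2^{-jd}\tau_j^42^{-(2D+1)(j-j_0)}\le C\delta_j^2+C2^{-(j-j_0)}\delta_{j_0}^2.$$

At the levels $j<j_0$, the terms $\tau_j^4$ in (3.10) add up to at most $C\delta_{j_0}^2$. For the other terms we use $\|c^S\|_{j,2}\le2^{jd(1/p-1/2)}\|c^S\|_{j,p}$, which gives
$$\frac1{\bar n}\sum_{j<j_0}4^{jk}\|c^S\|_{j,2}^2\lesssim\frac1{\bar n}\sum_{j<j_0}4^{j[s_c-s-d(1-1/p)/2]}.\tag{3.11}$$
Since $\delta_{j_0}^2\asymp\bar n^{-1}4^{j_0(s_c-s)}$, this is $\lesssim\bar n^{-1}+\delta_{j_0}^2$, unless $p=1$ and $s=s_c$. That case lies in zone (d), and there (3.11) is $\lesssim\log\bar n/\bar n\lesssim\rho_{\bar n}^2$. In view of (3.6), the total error is $\lesssim\rho_{\bar n}$.

*Step 4. Zone* (a). Fix $M\ge2$ such that $\beta_M+r_M\ge D\theta$. This is possible: either $\beta_m+r_m$ tends to infinity, or it is eventually constant and $D\theta_m$ converges to that constant. We use Lemma 2(ii). Let $\ell$ now be the largest integer with $2^{\ell D}\le\bar n$, so that $\tau_j\asymp2^{(j-\ell)D/2}$. We need an error $\lesssim2^{-\ell D\theta}$.

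Expand $e(u,\cdot)$ around $u_\ell$ up to order $M-1$. Both $u$ and $u_\ell$ are bounded. By (3.2) and (3.5), the component $\alpha$ of $u-u_\ell$ has $\mathbb L^M$ norm at most $C2^{-\ell([\alpha]+\beta_M/M)}$. The integral of the remainder is therefore $\lesssim2^{-\ell(r_M+\beta_M)}\le2^{-\ell D\theta}$.

Decompose each factor $u-u_\ell$ into levels. The term of order $m$ becomes a combination, with bounded coefficients, of the *blocks*
$$\int a\,z_1\cdots z_m,\qquad a=e_{\alpha_1\dots\alpha_m}(u_\ell,\cdot),\qquad z_i=\sum_{|\lambda|=j_i}f_\lambda\,\partial^{\alpha_i}\psi_\lambda,$$
where $j_1\ge\dots\ge j_m\ge\ell$ and $e_{\alpha_1\dots\alpha_m}\not\equiv0$.

Each block has an unbiased estimator $\int\hat a\,\hat z_1\cdots\hat z_m$. The function $a$ is a multiple of an atom evaluated at $u_\ell$. We estimate its factor $\exp(i\omega\cdot u_\ell)$ by $Z_S$ with $S=\{|\lambda|<\ell\}$. We estimate each linear factor of its monomial, and each $z_i$, by the empirical version computed from a separate Poisson process.

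CLAIM 2. *Put $\pi_i=\min(i,p)-\min(i-1,p)$. For $m\ge2$,*
$$\Big|\int a\,z_1\cdots z_m\Big|\lesssim2^{-N(j_1-j_2)}\prod_i2^{-j_i([\alpha_i]+\sigma\pi_i)},\tag{3.12}$$
$$\Big(\operatorname{Var}\int\hat a\,\hat z_1\cdots\hat z_m\Big)^{1/2}\lesssim2^{-j_1d/2}\prod_i2^{-j_i[\alpha_i]}\tau_{j_i}.\tag{3.13}$$
*For $m=1$, the bounds for $m=2$ hold with $j_2=\ell$ and $[\alpha_2]=0$. For $m=0$, the standard deviation is $\lesssim2^{-\ell d/2}$.*

PROOF. As $u_\ell$ is bounded, Lemma 1 applies to $a$ after a cutoff in $y$. We have $\pi_1=1$ and $\sum_{i\ge2}\pi_i/p\le1/p'$. Leibniz's rule and Hölder's inequality with exponents $p/\pi_i$ give, by (3.2) and (3.5),
$$\|a\,z_2\cdots z_m\|_{W^{N,p'}}\lesssim2^{Nj_2}\prod_{i\ge2}2^{-j_i([\alpha_i]+\sigma\pi_i)}.$$
For $m=1$, Lemma 1 gives $\|a\|_{W^{N,p'}}\lesssim2^{\ell(N-\sigma\pi_2)}$. Now (3.12) follows from (3.3) with $t=p$.

Let $Y$ be a centered random field with $\mathbb E|Y(x)|^2\le v^2$, whose values are independent at distances larger than $C2^{-j}$. If $G$ is independent of $Y$, then
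$$\mathbb E\Big|\int GY\Big|^2\le C2^{-jd}v^2\,\mathbb E\|G\|_2^2.$$
This applies to $\hat a-a$ with $j=\ell$ and $v\lesssim1$, by Claim 1. It applies to $\hat z_i-z_i$ with $j=j_i$ and $v=C2^{-j_i[\alpha_i]}\tau_{j_i}$. Also $\|z_i\|_\infty\le C2^{-j_i[\alpha_i]}$ and $\tau_{j_i}\ge c$.

Replace $\hat z_1,\dots,\hat z_m,\hat a$ by their means, one at a time and in this order. For $i\le m$, the $i$th difference has root mean square
$$\lesssim2^{-j_id/2}\tau_{j_i}\prod_{l>i}\tau_{j_l}\prod_l2^{-j_l[\alpha_l]}.$$
The last difference has root mean square $\lesssim2^{-\ell d/2}\prod_l2^{-j_l[\alpha_l]}$. Since $2^{-jd/2}\tau_j$ is nondecreasing in $j$, (3.13) follows. □

We always estimate the term $m=0$. Its error is admissible because $d/2\ge D\theta$, by (1.3). The blocks with $m=1$ are counted with those for which $m=2$.

Fix $2\le m<M$ with $r_m<\infty$. Introduce the gaps $\nu_l=j_l-j_{l+1}\ge0$, where $j_{m+1}=\ell$. We have $\sigma\sum_{i\le l}\pi_i=\beta_l$ and, by Lemma 2, $\sum_{i\le l}[\alpha_i]\ge r_l$. So the right-hand sides of (3.12) and (3.13) are at most $CA_\nu$ and $CV_\nu$, where
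$$-\log_2A_\nu=\ell(\beta_m+r_m)+\sum_{l=1}^m\nu_l(\beta_l+r_l)+N\nu_1,$$
$$-\log_2V_\nu=\ell(d/2+r_m)+\sum_{l=1}^m\nu_l\big(r_l-(lD-d)/2\big).$$
With $\kappa_l=\beta_l+(lD-d)/2>0$,
$$E_\nu:=\log_2(A_\nu/V_\nu)=\ell(d/2-\beta_m)-\sum_l\kappa_l\nu_l-N\nu_1.$$
We estimate the finitely many blocks with $E_\nu>0$ and discard the others. The resulting error is $\lesssim\sum_\nu\min(A_\nu,V_\nu)$.

To bound this sum, put
$$\xi=\min_{2\le l\le m}\frac{\beta_l+r_l}{\kappa_l}=\min_{2\le l\le m}\frac{2\theta_l}l,$$
and let $I$ be the set of minimizers. As $0<\xi\le\theta_2\le\frac12$,
$$\min(A_\nu,V_\nu)\le A_\nu^{1-\xi}V_\nu^\xi\,2^{-\xi|E_\nu|},$$
and
$$-\log_2\big(A_\nu^{1-\xi}V_\nu^\xi\big)=\ell\big[r_m+(1-\xi)\beta_m+\xi d/2\big]+\sum_l\nu_l(\beta_l+r_l-\xi\kappa_l)+(1-\xi)N\nu_1.$$
The total coefficient of $\nu_l$ is zero for $l\in I$ and positive otherwise. For $l=1$, this is because $\kappa_1=s<N$. Since $r_m$ and $\beta_m$ are nondecreasing, for each $l\in I$ the bracket is at least
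$$r_l+\beta_l+\xi(d/2-\beta_l)=\xi(\kappa_l+d/2-\beta_l)=\xi lD/2=D\theta_l.$$

When the gaps outside $I$ are fixed, the sum of $2^{-\xi|E_\nu|}$ over the gaps in $I$ is at most $C(1+\ell)^{|I|-1}$. The remaining sums are geometric. Hence, with $l=\max I$,
$$\sum_\nu\min(A_\nu,V_\nu)\le C(1+\ell)^{|I|-1}2^{-\ell D\theta_l}.$$
If $|I|=1$, this is at most $C2^{-\ell D\theta}$. If $I$ contains some $l'<l$, then $\theta_l=(l/l')\theta_{l'}>\theta$, and the same bound holds. This completes the proof of the risk bound.

*Step 5. The expansion* (3.1). Let $s>s_c$. We are in zone (b), with $\gamma>\frac12$. Fix an atom. Every term in Step 3 is $O(\delta_{j_0})=o(n^{-1/2})$ in root mean square, except the part of (3.9) at the levels $j<j_0$.

The sum of the squared coefficients $|\int G_S\cdot J\psi_\lambda|^2$ over level $j$ equals $4^{jk}\|c^S\|_{j,2}^2$. As in (3.11), it decreases geometrically in $j$, uniformly in $f$ and $S$. The same holds for $G$. For fixed $\lambda$, $\int(G_S-G)\cdot J\psi_\lambda\to0$ uniformly, because $\|u-u_S\|_2\le C2^{-j_0\beta/2}$. Hence
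$$\sum_{|\lambda|<j_0}\Big(\int G_S\cdot J\psi_\lambda\Big)\psi_\lambda\ \longrightarrow\ \sum_\alpha(-1)^{|\alpha|}\partial^\alpha G_\alpha\quad\text{in }\mathbb L^2,$$
uniformly, and the limit has norm $\lesssim1$.

By dominated convergence over the atoms, $\dot T_f$ is bounded in $\mathbb L^2$ and the error of the Poissonized estimator is
$$\frac{2K}n\sum_{X\in\Pi_0}\dot T_f(X)-\int\dot T_ff+o(n^{-1/2})$$
in root mean square, uniformly in $f$. The averaging of Step 1 turns the first term into $(1+O(e^{-cn}))\,n^{-1}\sum_i\dot T_f(X_i)$. This proves (3.1). □

We now combine the two bounds.

COROLLARY 1. *Under $\mathbb A(2)$, $R_n\asymp\rho_n$ whenever $s>k+d/(2q)$. Moreover, $R_n=O(n^{-1/2})$ if and only if $s\ge s_c$, except that the condition is $s>s_c$ when $p=1$ and $k\ge1$.*

PROOF. The first assertion is Theorems 2 and 3.

If $s<s_c$, then $\theta_2<\frac12$ in zone (a) and $\gamma<\frac12$ in zone (b). In zones (c) and (d), $\sqrt n\rho_n\to\infty$, since there
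$$\gamma'=\frac{\beta+(2-p)\sigma_0}{D+2\sigma_0}\le1-\frac p2.$$

If $s\ge s_c$, then $\beta\ge qk+d/2\ge\beta_*$, and we are in zone (b) with two exceptions. The first is $k=0$, $s=s_c$, where $\theta=\frac12$. The second is $p=1$, $k\ge1$, $s=s_c$, which lies in zone (d). □

For $k=1$, write $y=(y_0,y')$, where $y'$ stands for the gradient. Put $A(y_0,x)=\nabla_{y'}\varphi(y_0,0,x)$. Integration by parts replaces $A(f,x)\cdot\nabla f$ by a function of $(f,x)$ without changing $T$. We may therefore normalize $\varphi$ so that $A=0$.

COROLLARY 2. *Let $d=1$ or $k\le1$, and suppose that $\mathcal F$ contains an interior density. Let $\varphi$ be real analytic near $B\times\mathbb T^d$, not affine in $(y_\alpha)_{|\alpha|=k}$, and normalized as above if $k=1$. Then $R_n\asymp\rho_n$ for all $p$ and all $s>k$, except possibly in zone* (a) *when the infimum in* (1.2) *is not attained. In that case $R_n=n^{-\theta+o(1)}$.*

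PROOF. It suffices to check $\mathbb A(m)$ for $m=2$ and for all $m$ with $\theta_m<\theta_2$. The points $(Jf_0(x),x)$, with $f_0$ interior, fill a nonempty open set. By analyticity we can choose one at which some coefficient of $H$ is nonzero. It remains to find $g$.

If $k=0$, then $H(g)$ is a nonzero multiple of $\int g^m$.

If $d=1$, then $r_m\ge1$ implies $\theta_m\ge1/(2D)\ge\theta_2$ in zone (a), so only $r_m=0$ matters. Then $H(g)$ is a nonzero multiple of $\int(g^{(k)})^m$. If this vanished identically, its Euler equation would give $((g^{(k)})^{m-1})^{(k)}=0$ for every $g\in C_c^\infty$, which is false.

If $k=1$, then $H(g)=\int g^{r_m}P(\nabla g)$, where $P$ is a nonzero homogeneous polynomial of degree $m-r_m$. Degree $0$ is treated as for $k=0$. If the degree is at least $2$, the Euler equation contains second derivatives of $g$ with coefficient $g^{r_m}\nabla^2P(\nabla g)$, so $H\not\equiv0$.

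Degree $1$ cannot occur. Indeed, suppose that $\partial_{y_0}^{m-1}\nabla_{y'}\varphi\not\equiv0$. This function vanishes at $y'=0$, so $\partial_{y_0}^{m-1}\nabla_{y'}^2\varphi\not\equiv0$, and hence $r_m\le m-2$. □

REMARK 3. The infimum is attained whenever $\varphi$ is a polynomial in the derivatives of order $k$, because then $r_m\to\infty$. The length $\int(1+f'^2)^{1/2}$ of the graph of $f$ illustrates the other case. Here $d=k=1$ and every $r_m$ is zero. For $p=2$ and $1<s<\frac54$, the minimax exponent is $2(s-1)/3$, which is strictly smaller than the exponent $4(s-1)/(4s+1)$ in (1.1).

COROLLARY 3. *Let $T(f)=\int|\nabla f|^2/f$ and $B\subset\{y_0>0\}$, and suppose that $\mathcal F$ contains an interior density. Then $R_n\asymp\rho_n$ for all $d$, $p$ and $s>1$, with $r_m=m-2$. In particular, if $p\le2$ and $\beta=p(s-1)\le d/2$, the minimax exponent is*
$$\theta=\min_{m\ge2}\frac{m(\beta+m-2)}{(m-1)d+2m+2\beta}.$$
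*It is smaller than $\theta_2$ for some such $\beta$ if and only if $d\ge38$.*

PROOF. Apply Corollary 2 and Remark 3. For $m\ge3$, the inequality $\theta_m<\theta_2$ reduces to $m(d+4+2\beta)<\beta(d-2\beta)$. It holds for some $m$ exactly when it holds for $m=3$, that is, when $2\beta^2-(d-6)\beta+3d+12<0$. The discriminant $d^2-36d-60$ is positive exactly for $d\ge38$, and both roots then lie in $(0,d/2)$. □

## APPENDIX

PROOF OF LEMMA 1. Suppose first that $S\subset\{|\lambda|<j\}$. For $1\le l\le N$, (3.2) and (3.5) give
$$\|\nabla^lu_S\|_\infty\le C2^{jl},\qquad\|\nabla^lu_S\|_{pN/l}\le C\sum_{i<j}2^{il(1-\sigma/N)}\le C2^{jl(1-\sigma/N)}.$$
By the chain rule, a derivative of $G$ of order $l$ is bounded by $CW$ times a sum of products $\prod_i|\nabla^{l_i}u_S|$, possibly empty, with $l_i\ge1$ and $\sum l_i\le l$. This gives the bound in $W^{l,\infty}$. By Hölder's inequality it also gives $\|G\|_{W^{N,p}}\le CW2^{j(N-\sigma)}$. The other values of $t$ follow by monotonicity and interpolation.

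For general $S$, let $G_j$ correspond to $S\cap\{|\lambda|<j\}$. Then
$$\|G-G_j\|_p\le CW\sum_{i\ge j}\|b\|_{i,p}\le CW2^{-j\sigma}.$$
By duality, (3.2) and (3.3) imply
$$\|c(G)\|_{j,p}\le C\|G-G_j\|_p+C2^{-jN}\|G_j\|_{W^{N,p}}\le CW2^{-j\sigma}.$$
They also imply $\|c(G)\|_{j,\infty}\le C\|G\|_\infty\le CW$. We conclude by interpolation. □

PROOF OF LEMMA 2. For (i), multiply $\varphi$ by a smooth cutoff equal to one near $B$, extend it periodically in $y$, and take its Fourier series in $(y,x)$.

For (ii), let $P_\alpha$ be the operator which takes the Taylor polynomial of degree $M-1$ in $y_\alpha$ at $y_\alpha^0$. These operators commute. Summing over all sets $I$ of coordinates of $y$, we have
$$\varphi=\sum_I\ \prod_{\alpha\in I}(1-P_\alpha)\prod_{\alpha\notin I}P_\alpha\,\varphi=\sum_I\sum_\mu(y-y^0)^\mu\varphi^{I,\mu}(y_I,x),$$
where $\mu$ is supported outside $I$ and has entries less than $M$. Discard the terms that vanish on $B\times\mathbb T^d$, and expand each remaining $\varphi^{I,\mu}$ as in (i), in the variables $(y_I,x)$.

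For a remaining pair $(I,\mu)$, the integral form of Taylor's remainder shows that $\partial_y^\mu\prod_{\alpha\in I}\partial_{y_\alpha}^M\varphi\not\equiv0$ on $B\times\mathbb T^d$. Let $e$ be one of its atoms, and suppose that $\partial_y^{\mu'}e\not\equiv0$ with $|\mu'|\le M$. Then $\mu'_\alpha\le\mu_\alpha$ outside $I$ and $\mu'_\alpha\le M$ in $I$. Hence $\partial_y^{\mu'}\varphi\not\equiv0$ on $B\times\mathbb T^d$, and the assertion follows from the definition of $r_m$. □
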